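\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\dR}{\mathbf{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step #1:} #2\par\smallskip}

\title{Nearly Efficient Multi-Item Auctions\\ with Spiteful Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A truthful mechanism is spite-free if no agent can, at no cost to herself, harm some rival while helping none. Aradhye, Lagziel, and Solan proved that a deterministic, individually rational, spite-free sale of one item must use prices that are fixed in advance. We show that with several items this conclusion is reversed. Under arbitrary valuations, every deterministic, truthful, individually rational mechanism can be made spite-free by setting aside six agents and six items. The outcome of the other agents is unchanged whenever each of the six has a positive value for her item. When the items set aside are interchangeable, we obtain a guarantee at every profile. In particular, with $K\ge 7$ identical units and unit demand, a prior-free spite-free mechanism attains a fraction $1-6/K$ of the optimal welfare, up to an arbitrarily small additive loss. With more agents than units, no fraction above $1-1/(2K)$ is attainable, and no positive fraction is attainable if costless deviations must also be unable to lower a positively weighted sum of the rivals' payoffs.
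\end{abstract}

\section{Introduction}

When Switzerland auctioned its mobile spectrum in 2012, Sunrise left with a worse bundle than Swisscom and a bill that was about a third higher. Eight years later, a participant in the Israeli 5G auction went to court, arguing that the rules exposed it to spiteful bidding. These episodes, which are recounted by \citet{ALS}, point to a tension in auction design. An auction is held because the seller does not know the right prices and wants the bids to determine them. But once one firm's bid determines another firm's price, the first firm can raise its competitor's costs for free. Must a seller who wishes to rule out such behavior give up price discovery?

\citet{ALS} made this question precise. They call a truthful mechanism \emph{spite-free incentive compatible} (SIC) if no agent has a misreport that preserves her own payoff, lowers the payoff of some rival, and raises the payoff of none. For one item their answer is yes: every individually rational (IR) and SIC mechanism offers the item to the agents in a fixed order at fixed prices. They also show that, for one item, SIC is equivalent to a stronger requirement (ESIC), under which a costless misreport may harm no rival at all. They leave open the case of several items, which is the case of spectrum auctions. Their partial results there point in the same direction. The multi-item mechanisms they construct post prices in advance, and with two agents each bundle can be sold at only finitely many prices.

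We show that with several items the answer is no. Spite-freeness is compatible with \emph{every} truthful way of discovering prices, and the resources needed to secure it do not grow with the market. Throughout, mechanisms are deterministic and never pay the agents, as in \citet{ALS}.

Our first main result holds for arbitrary valuations over distinct items. Designate six agents and one item for each of them, and take any IR and truthful mechanism for the other items. Theorem~\ref{thm:general} provides a mechanism that is IR and SIC at all profiles. It gives every other agent exactly her original bundle and payment whenever the six agents have positive values for their items. On the unrestricted domain this condition excludes a set of measure zero. Consequently, a characterization of multi-item SIC mechanisms would have to accommodate all truthful and IR combinatorial auctions.

Our second main result removes both the designated agents and the exceptional profiles, provided the seller can set aside six interchangeable lots. Under the mechanism of Theorem~\ref{thm:main}, every agent who values a lot above $\ep$ either keeps her original outcome or buys a lot for at most $\ep$. Suppose, for example, that each good comes in many copies and no agent can use more than $d$ copies of a good, as with frequency bands under a spectrum cap. Then at every profile an SIC mechanism attains, up to $\ep$, the optimal welfare of the market with $6d$ fewer copies of each good. No prior is needed, and complementarities are allowed.

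Both constructions attach a side effect to every change of bid. A few agents buy the reserved items at prices that depend on the bids of the others, in such a way that one of these prices falls whenever another rises. A bidder who raises a competitor's payment then necessarily lowers someone else's. The difficulty is that these buyers are themselves strategic and spiteful. They may decline to buy, and they may try to switch the protection off. When their identities depend on the bids, they may also try to change who is selected. Most of the work goes into closing these channels.

We complement the constructions with two impossibility results for $K$ identical units and more than $K$ unit-demand agents. Theorem~\ref{thm:lower} shows that the relative welfare loss of $6/K$ is optimal up to a constant factor, and that the additive loss cannot be removed. Theorem~\ref{thm:harm} identifies the feature of SIC that makes the constructions possible. In every IR and truthful mechanism that approximates the optimal welfare, some costless deviations cause harm that is arbitrarily large relative to the benefit they confer. Hence no approximation is possible under ESIC, or when agents minimize a positively weighted sum of their rivals' payoffs. Notions of spite that coincide for one item are thus far apart for many: one permits asymptotically full efficiency, and the others permit no guarantee.

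\subsection{Related work}

The closest work is \citet{ALS}, from which we take the model and the notions SIC and ESIC. Earlier studies analyze spiteful bidding in given formats. \citet{Morgan} and \citet{Brandt} do so for bidders who subtract a multiple of their rivals' profit from their own, and \citet{Janssen} do so for combinatorial clock auctions in which bidders have a lexicographic preference for raising rivals' costs.

A neighboring requirement is \emph{nonbossiness}, under which an agent cannot change the outcome of others without changing her own \citep{SS,Thomson}. \citet{PSZ} show that truthfulness and nonbossiness together are equivalent to robustness against arbitrary lexicographic secondary goals. They prove that on rich domains such mechanisms have payments that depend only on the allocation, and that for one item the IR ones are sequential posted prices. \citet{Svensson} obtain a related finiteness result when a fixed amount of money is distributed, and \citet{Afacan} study a prohibition of harmful misreports in school choice. Our results show that the rigidity of prices under nonbossiness does not carry over to SIC.

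Spite can also be deterred by making every misreport costly. \citet{Fiat} mix the Vickrey--Clarke--Groves (VCG) mechanism with a lottery that penalizes misreports in expectation, and \citet{Escude} show that weak strategy-proofness can be made strict by a small perturbation. These approaches need randomized or divisible allocations. A deterministic mechanism with finitely many bundles cannot give strict incentives to a continuum of types. Our mechanisms leave the costless misreports in place and control their effect on the rivals.

Several ingredients of our constructions have precedents. Giving up a bounded amount of trade to obtain an incentive property is the idea of the double auction of \citet{McAfee}. Ordered lists of offers that must be accepted by a whole group appear in \citet{PSZ}, and prices that fall when an agent joins are familiar from cost sharing \citep{Moulin}. To our knowledge, the use of opposing price movements to eliminate spite, and the resulting reduction from truthful to spite-free mechanisms, are new.

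\subsection{The structure of the paper}

Section~\ref{sec:model} contains the model. Section~\ref{sec:results} states the constructions, their welfare guarantees, and the two impossibility results. Section~\ref{sec:extensions} treats revenue and lists open problems. The longer proofs are in the appendices.

\section{The Model}\label{sec:model}

A seller has a set $S=\{a_1,\dots,a_K\}$ of indivisible items and faces a set $I=\{1,\dots,n\}$ of agents. A \emph{valuation} is a function $v:2^S\to\dR_+$ with $v(\emptyset)=0$. Valuations and bids belong to a non-empty \emph{domain} $V$ of such functions. The domain is \emph{unrestricted} if it contains all of them.

A \emph{mechanism} $M=(A,P)$ assigns to each bid profile $b\in V^n$ pairwise disjoint bundles $A_1(b),\dots,A_n(b)\subseteq S$ and payments $P_1(b),\dots,P_n(b)\ge0$. Items may remain unsold. The pair $(A_i(b),P_i(b))$ is agent $i$'s \emph{outcome}, and her payoff when her valuation is $v_i$ is
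\[
u_i(b;v_i)=v_i(A_i(b))-P_i(b).
\]
We write $U_i(b)=u_i(b;b_i)$ for her payoff when her bid is truthful. In all the mechanisms that we construct, an agent who is said to get nothing also pays nothing.

The \emph{welfare} of $M$ is $W_M(b)=\sum_i b_i(A_i(b))$. For $S_0\subseteq S$, let $\OPT(b;S_0)$ be the largest welfare of an allocation that uses only items in $S_0$, and let $\OPT(b)=\OPT(b;S)$. Finally, $\bar v(b)=\max_{i,T}b_i(T)$ is the most that a single agent can contribute to welfare.

\subsection{Simple properties of mechanisms}

A mechanism is \emph{individually rational} (IR) if $U_i(b)\ge0$ for all $i$ and $b$. It is \emph{incentive compatible} (IC), or truthful, if $U_i(b)\ge u_i((b_i',b_{-i});b_i)$ for all $i$, $b$, and $b_i'$. For any set of agents and any set of items, the VCG mechanism with pivot payments is IR and IC, has non-negative payments, and maximizes the welfare of these agents from these items (see, e.g., \citealp{Krishna}).

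In the \emph{unit-demand domain} the items are identical units, and each agent has one value in $\dR_+$ for all non-empty bundles. We identify her bid with this number, and say that she is \emph{served} if her bundle is non-empty. We use the following standard fact \citep{Myerson}.

\begin{lemma}\label{lem:threshold}
Let $M$ be an \emph{IR} and \emph{IC} mechanism on the unit-demand domain. For every $i$ and $b_{-i}$ there is a threshold $t_i(b_{-i})\in[0,\infty]$ such that agent $i$ is served if $b_i>t_i(b_{-i})$ and is not served if $b_i<t_i(b_{-i})$. She pays $t_i(b_{-i})$ when she is served, and $0$ otherwise. In particular, $U_i(b)=b_i-\min\{b_i,t_i(b_{-i})\}$.
\end{lemma}

\subsection{Two notions of spitefulness}

A \emph{deviation} of agent $i$ leads from a truthful profile $b$ to a profile $b'=(b_i',b_{-i})$. It is \emph{costless} if $u_i(b';b_i)=U_i(b)$. It \emph{harms} a rival $j\ne i$ if $U_j(b')<U_j(b)$, and \emph{helps} her if $U_j(b')>U_j(b)$. It is \emph{spiteful} if it is costless, harms some rival, and helps no rival.

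\begin{definition}[\citealp{ALS}]
A mechanism is \emph{spite-free incentive compatible (SIC)} if it is \emph{IC} and admits no spiteful deviation. It is \emph{extreme spite-free incentive compatible (ESIC)} if it is \emph{IC} and admits no costless deviation that harms a rival.
\end{definition}

Both requirements apply at every profile, including those at which the deviator is indifferent between buying and not buying.

Consider two profiles that differ only in the bid of agent $i$. We call them \emph{balanced} if either every rival of $i$ has the same payoff at both, or one rival strictly prefers the first and another strictly prefers the second. A deviation between balanced profiles is not spiteful in either direction.

\section{Constructing Spite-Free mechanisms}\label{sec:results}

Section~\ref{sec:two} shows that two items already allow prices to respond to bids. Section~\ref{sec:main} states the main results, Section~\ref{sec:efficiency} applies them to welfare, and Section~\ref{sec:impossibility} establishes their limits.

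\subsection{A spite-free second-price auction}\label{sec:two}

The second-price auction is the standard example of a mechanism that invites spite. With one spare unit and three additional agents, it can be run inside an SIC mechanism.

\begin{proposition}\label{prop:two}
Consider the unit-demand domain with $K\ge2$ and $n\ge K+3$, and fix $\ep>0$. Let $q(b)$ be the $K$-th highest bid among agents $4,\dots,n$. There is an \emph{IR} and \emph{SIC} mechanism with the following property. Whenever $b_1>\ep$ and all other bids are positive, every agent $i\ge4$ with $b_i>q(b)$ receives a unit and pays $q(b)$.
\end{proposition}

The spare unit is offered to agent $1$ at the price $\ep/(1+q(b))$. A losing bidder who drives up the auction price therefore gives agent $1$ a discount. Agents $2$ and $3$ receive free units if agent $1$ declines, which ensures that provoking a refusal is not spiteful either. The details are in Appendix~\ref{app:two}. For $K=2$, agents $4,\dots,n$ face a second-price auction. Thus the single-item characterization of \citet{ALS} does not extend even to two identical units.

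\subsection{Main results}\label{sec:main}

Proposition~\ref{prop:two} uses the fact that the auction has a single price, which the winners cannot influence. The next two theorems assume nothing about the underlying mechanism beyond IR and IC.

\begin{theorem}\label{thm:general}
Let $n,K\ge6$, let $V$ be any domain, and let $M$ be an \emph{IR} and \emph{IC} mechanism that never allocates the items $a_1,\dots,a_6$. There is an \emph{IR} and \emph{SIC} mechanism $M^*$ under which every agent $i\ge7$ has the same outcome as under $M$ at every profile $b$ that satisfies
\begin{equation}\label{eq:positive}
b_i(\{a_i\})>0,\qquad i=1,\dots,6.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:general}. Each of the first six agents is offered her own item, and these agents are divided into two triples. Within a triple, prices are scaled by the members' bids so that two members are certain to buy, although no member influences her own price. The prices of these two members move in opposite directions with every bid from outside the triple. Every agent is outside at least one of the two triples, so every deviation that preserves \eqref{eq:positive} helps one rival and harms another. A separate device handles the deviations that switch \eqref{eq:positive} on or off.

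On the unrestricted domain, \eqref{eq:positive} holds on an open set of full Lebesgue measure. The theorem therefore bears on the characterization problem posed by \citet{ALS}: every IR and IC combinatorial auction arises from an IR and SIC one, with six more agents and six more items, by fixing six bids. The class of truthful combinatorial auctions has itself resisted characterization \citep{LMN,DN}. The theorem also shows that the finiteness of prices proved by \citet[Theorem~3]{ALS} for two agents fails for larger markets.

Theorem~\ref{thm:general} has two drawbacks. It excludes six fixed agents from $M$, and it gives no guarantee if one of them has no interest in her item. When the reserved items are interchangeable, the mechanism can instead choose the six agents according to the bids.

\begin{definition}
Pairwise disjoint non-empty bundles $L_1,\dots,L_6\subseteq S$ are \emph{interchangeable lots} if $v(L_1)=\dots=v(L_6)$ for every $v\in V$.
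\end{definition}

\begin{theorem}\label{thm:main}
Let $L_1,\dots,L_6$ be interchangeable lots, let $M$ be an \emph{IR} and \emph{IC} mechanism that never allocates an item from these lots, and let $\ep>0$. There is an \emph{IR} and \emph{SIC} mechanism $M^*$ such that, for every profile $b$ and every agent $i$, one of the following holds:
\begin{enumerate}
\item agent $i$ has the same outcome as under $M$;
\item agent $i$ receives one lot and pays at most $\ep$;
\item $b_i(L_1)\le\ep$, and agent $i$ gets nothing.
\end{enumerate}
\end{theorem}

The second alternative applies to at most six agents, because there are six lots. The proof is in Appendix~\ref{app:main}. The mechanism goes through the agents in order until it has found two triples whose values for a lot exceed small base prices. It prices the lots for these triples as in Theorem~\ref{thm:general}, and gives all later agents their outcomes under $M$.

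The new danger is that an agent joins or leaves a triple in order to change who is protected. Two features prevent this. First, each triple has its own base price, and the cheapest qualifying triple is selected. An agent who brings about a new first triple therefore helps one of her partners. Second, the second triple faces higher base prices than the first, and so can serve as its replacement. When an agent leaves the first triple, either some member of the second is promoted and pays less, or the second triple stays intact and its prices react to the changed bid.

\subsection{Efficiency of Spite-Free mechanisms}\label{sec:efficiency}

We now take $M$ to be VCG. Under arbitrary valuations, the welfare lost at a profile that satisfies \eqref{eq:positive} is at most the contribution of twelve agents, whatever the size of the market.

\begin{corollary}\label{cor:general}
For $n,K\ge6$ and any domain, there is an \emph{IR} and \emph{SIC} mechanism whose welfare is at least $\OPT(b)-12\,\bar v(b)$ at every profile $b$ that satisfies \eqref{eq:positive}.
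\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:general} to VCG for agents $7,\dots,n$ and items $a_7,\dots,a_K$. In an optimal allocation of the whole market, cancel the bundles of agents $1,\dots,6$ and the bundles that contain one of $a_1,\dots,a_6$. At most twelve bundles are canceled, and what remains is feasible for this VCG mechanism.
\end{proof}

For guarantees at all profiles we consider goods that come in identical copies. A valuation is \emph{$d$-capped} if it is monotone, depends only on the number of copies of each good, and gains nothing from copies of a good beyond the first $d$. Any pattern of substitutes and complements within the cap is allowed. With a single good, a valuation is \emph{submodular} if its marginal values are non-negative and non-increasing in the number of copies.

\begin{corollary}\label{cor:welfare}
Fix $\ep>0$. In each of the following settings there is an \emph{IR} and \emph{SIC} mechanism $M^*$ that satisfies the stated bound at every profile $b$.
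\begin{enumerate}
\item Every good has at least $6d$ copies and valuations are $d$-capped. Then
\[
W_{M^*}(b)\ge\OPT(b;S_0)-\ep,
\]
where $S_0$ is obtained from $S$ by removing $6d$ copies of each good.
\item There are $K\ge6d$ copies of one good, and valuations are submodular and $d$-capped. Then
\[
W_{M^*}(b)\ge\Bigl(1-\frac{6d}{K}\Bigr)\OPT(b)-\ep.
\]
\item There are $K\ge6$ copies of one good, and valuations are submodular. Then
\[
W_{M^*}(b)\ge\Bigl(1-\frac{6}{K}\Bigr)\OPT(b)-6\,\bar v(b)-\ep.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For Part~1, let each lot consist of $d$ copies of every good, so that no bundle is worth more than a lot. Apply Theorem~\ref{thm:main} to VCG on $S_0$, with $\ep/n$ in place of $\ep$. An agent who receives a lot obtains at least the value of her VCG bundle. An agent in the third alternative loses at most $\ep/n$.

With one good and submodular valuations, the optimal welfare from $k$ copies is the sum of the $k$ largest marginal values of all agents, and is therefore at least $\frac kK\OPT(b)$. Hence Part~2 follows from Part~1.

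For Part~3, let each lot be one copy, and apply Theorem~\ref{thm:main} to VCG on $K-6$ copies, with $\ep/(nK)$ in place of $\ep$. Each of the at most six agents who receive a lot loses at most $\bar v(b)$. By submodularity, an agent in the third alternative values every bundle at no more than $\ep/n$.
\end{proof}

\subsection{Two impossibility results}\label{sec:impossibility}

For $\alpha\in(0,1]$ and $\beta\ge0$, call a mechanism \emph{$(\alpha,\beta)$-efficient} if $W_M(b)\ge\alpha\,\OPT(b)-\beta$ at every profile $b$. The constant $\beta$ may depend on $n$ and $K$. By Corollary~\ref{cor:welfare}, on the unit-demand domain with $K\ge7$ there is a $(1-6/K,\ep)$-efficient IR and SIC mechanism for every $\ep>0$. Neither of the two losses can be avoided.

\begin{theorem}\label{thm:lower}
Consider the unit-demand domain with $n>K\ge1$. If an \emph{IR} and \emph{SIC} mechanism is $(\alpha,\beta)$-efficient, then
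\[
\alpha\le\sqrt{1-\frac1K}\le 1-\frac1{2K}\qquad\text{and}\qquad\beta>0.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For $K=1$ the theorem rules out every guarantee, in agreement with the characterization of \citet{ALS}. For $n>K\ge7$, the best relative loss lies between $1/(2K)$ and $6/K$. In this sense spite-freeness costs between half a unit and six units, independently of $n$.

In our mechanisms, a costless deviation may harm one rival a great deal while helping another very little. The next theorem shows that every truthful mechanism with a welfare guarantee shares this feature. For a deviation of agent $i$ from $b$ to $b'$, define
\[
\mathrm{harm}=\sum_{j\ne i}\max\{U_j(b)-U_j(b'),0\},\qquad
\mathrm{benefit}=\sum_{j\ne i}\max\{U_j(b')-U_j(b),0\}.
\]

\begin{theorem}\label{thm:harm}
Consider the unit-demand domain with $n>K\ge1$. Let $M$ be \emph{IR} and \emph{IC}, and suppose that for some $\alpha\in(0,1]$ and $\beta\ge0$ we have $W_M(b)\ge\alpha\,\OPT(b)-\beta$ for all $b\in[1,\infty)^n$. Then for every $\lambda>0$ there is a costless deviation with
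\[
\mathrm{harm}>\lambda\,(1+\mathrm{benefit}).
\]
\end{theorem}

The proof, in Appendix~\ref{app:harm}, shows that a bound on the ratio of harm to benefit forces all thresholds to be bounded. Bounded thresholds cannot ration $K$ units among more than $K$ agents with high values. The guarantee is assumed only for values of at least $1$, so the conclusion is not driven by agents whose value is zero.

\begin{corollary}\label{cor:weighted}
Consider the unit-demand domain with $n>K\ge1$, and fix weights $w_{ij}>0$ for all $i\ne j$. In every \emph{IR} and \emph{IC} mechanism that is $(\alpha,\beta)$-efficient for some $\alpha\in(0,1]$ and $\beta\ge0$, some agent $i$ has a costless deviation that strictly lowers $\sum_{j\ne i}w_{ij}U_j$. In particular, no such mechanism is \emph{ESIC}.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:harm} with $\lambda$ equal to the ratio of the largest weight to the smallest.
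\end{proof}

\section{Extensions and Open problems}\label{sec:extensions}

\subsection{Revenue}

\citet{ALS} also ask for the optimal spite-free mechanism. Since Theorem~\ref{thm:main} preserves payments as well as bundles, it answers this question for independent unit-demand agents, up to an additive constant.

\begin{corollary}\label{cor:revenue}
Suppose that there are $K\ge7$ identical units, and that the agents have unit demand and independent values with continuous positive densities on $[0,1]$, not necessarily identical. Let $R_K$ be the largest expected revenue of a Bayesian incentive compatible and interim individually rational mechanism. For every $\ep>0$, some \emph{IR} and \emph{SIC} mechanism has expected revenue at least $R_K-12-\ep$.
\end{corollary}

\begin{proof}
We use the $k$-unit form of the theorem of \citet{Myerson}; see \citet{Hartline}. It states that $R_k$ is the expected sum of the $k$ largest positive ironed virtual values, or of all of them if there are fewer. With ties broken by index, it is attained by a deterministic IR and IC mechanism with non-negative payments. Ironed virtual values are at most $1$, so $R_{K-6}\ge R_K-6$.

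Apply Theorem~\ref{thm:main} to the optimal mechanism $M$ for $K-6$ units, with single units as lots and $\ep/n$ in place of $\ep$. By IR, each of the at most six agents who receive a lot pays at most $1$ under $M$, and each agent in the third alternative pays at most $\ep/n$ under $M$. All other payments are unchanged.
\end{proof}

\subsection{Open problems}

Three questions remain. The first is the exact constant, between $1/2$ and $6$, in the welfare loss for identical units. Relatedly, we do not know whether any $(\alpha,\beta)$-guarantee is possible for $2\le K\le6$ when $n$ is large. The second is whether, for distinct items, a bound like that of Corollary~\ref{cor:general} can hold at all profiles. The third concerns simplicity. For multi-dimensional bids, our constructions encode a bid by one real number and use its exact value. They establish what SIC permits, and it would be useful to have simpler mechanisms with similar guarantees.

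\subsection{Summary}

With one item, ruling out spite means fixing prices in advance. With several items, it depends on what a spiteful agent is assumed to want. If she refrains from every deviation that helps some rival, as SIC assumes, then a constant number of reserved items or lots lets the seller run any IR and truthful auction, under the conditions of Theorems~\ref{thm:general} and~\ref{thm:main}. If she trades one rival's gain against another's loss at fixed rates, then no deterministic, IR, and truthful mechanism that is immune to her spite guarantees a positive fraction of the optimal welfare. This is so already for identical units and unit demand, as long as agents outnumber units.

\appendix

\section{Opposing prices and the proof of Theorem~\ref{thm:general}}\label{app:general}

\subsection{Prices within a triple}

Fix an injective function $\chi:V\to[0,1]$. For instance, map each of the $2^K$ values of a valuation into $[0,1)$ by $x\mapsto x/(1+x)$, and interleave the decimal expansions that do not end in repeating nines. This choice is Borel measurable. On the unit-demand domain one may simply take $\chi(x)=x/(1+x)$.

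A \emph{triple} is a set of three agents. For a triple $T$, let
\[
\varphi_T(b)=\frac{1+\sum_{j\notin T}\chi(b_j)}{n+2}\in(0,1).
\]
This number does not depend on the bids of the members of $T$, and it changes whenever exactly one agent outside $T$ changes her bid.

Suppose that each $j\in T$ has a \emph{score} $s_j$ that depends only on her own bid. Fix a \emph{base price} $c\ge0$ and a number $\eta>0$, and consider profiles at which $s_j>c$ for every $j\in T$. Rank the members of $T$ by decreasing score, breaking ties by index, and call the first two the \emph{leaders} of $T$. For $j\in T$, let $k$ and $l$ be the other two members, with $k$ ranked above $l$. The \emph{surcharge} of agent $j$ is
\begin{equation}\label{eq:surcharge}
\sigma_j=
\begin{cases}
\min\{\eta,\,s_l-c\}\cdot\varphi_T(b) & \text{if } j<k,\\[2pt]
\min\{\eta,\,s_l-c\}\cdot\bigl(1-\varphi_T(b)\bigr) & \text{if } j>k.
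\end{cases}
\end{equation}

\begin{lemma}\label{lem:triple}
On the profiles at which all members of $T$ have scores above $c$, the following hold.
\begin{enumerate}
\item For every $j\in T$ we have $0<\sigma_j<\eta$, and $\sigma_j$ does not depend on $b_j$.
\item Each leader $j$ satisfies $s_j>c+\sigma_j$.
\item If one agent outside $T$ changes her bid, then the leaders stay the same, the surcharge of one leader strictly rises, and that of the other strictly falls.
\end{enumerate}
\end{lemma}

\begin{proof}
Part~1 holds because $0<\varphi_T<1$, and because $b_j$ affects neither $\varphi_T$, nor the relative rank of $k$ and $l$, nor $s_l$. If $j$ is a leader, then in \eqref{eq:surcharge} agent $k$ is the other leader and agent $l$ is ranked last. Hence $\sigma_j<s_l-c\le s_j-c$, which is Part~2. Moreover, the surcharges of the two leaders are $x\varphi_T$ and $x(1-\varphi_T)$, where $x=\min\{\eta,s_l-c\}>0$. A change in one bid outside $T$ changes $\varphi_T$ and leaves $x$ and the ranking unchanged. This gives Part~3.
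\end{proof}

In both applications, $s_j$ is agent $j$'s value for the bundle offered to her, and she buys it if and only if $s_j>c+\sigma_j$. Parts~2 and~3 then have the following consequence.

\medskip
\noindent$(\ast)$\quad\emph{Suppose that two profiles differ only in the bid of an agent outside $T$, and that at both profiles the members of $T$ are offered their bundles at the prices $c+\sigma_j$, with the same $c$ and $\eta$. Then the two profiles are balanced.}

\subsection{Proof of Theorem~\ref{thm:general}}

\step{1}{The mechanism.}

For $i\le6$ let $s_i=b_i(\{a_i\})$. Let $G=\{1,2,3\}$ and $H=\{4,5,6\}$. Call a profile \emph{open} if it satisfies \eqref{eq:positive}, and \emph{closed} otherwise.
\begin{itemize}
\item At an open profile, compute the surcharges in $G$ and in $H$ with $c=0$ and $\eta=1$. Agent $i\le6$ receives $\{a_i\}$ and pays $\sigma_i$ if $s_i>\sigma_i$, and gets nothing otherwise. Every agent $i\ge7$ has her outcome under $M$.
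\item At a closed profile, every $i\in G$ with $s_i>0$ receives $\{a_i\}$ for free. All other agents get nothing.
\end{itemize}
The allocation is feasible because $M$ never allocates $a_1,\dots,a_6$.

\step{2}{The mechanism is IR and IC.}

An agent $i\ge7$ cannot affect whether the profile is open. Given $b_{-i}$, she either faces $M$ or gets nothing regardless of her bid.

Let $i\le6$. If the other five scores are positive, then she buys $a_i$ if and only if $s_i>\sigma_i$, where $\sigma_i>0$ does not depend on her bid. This description includes the bids with $s_i=0$, at which she gets nothing. If one of the other five scores is zero, then she faces the fixed price $0$ when $i\in G$, and gets nothing when $i\in H$. In all cases truthful bidding is optimal and yields a non-negative payoff.

\step{3}{Any two profiles that differ in one bid are balanced.}

Let $i$ be the agent whose bid differs. If both profiles are closed, then her rivals have the same outcomes at both. If both are open, then $i$ is outside $G$ or outside $H$, and $(\ast)$ applies.

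Suppose that one profile is open and the other is closed. Then $i\le6$, and the other five scores are positive. An agent $j\in G\setminus\{i\}$ has payoff $s_j$ at the closed profile and $\max\{s_j-\sigma_j,0\}<s_j$ at the open one. At the open profile, $H$ has a leader other than $i$. Her payoff is positive there by Lemma~\ref{lem:triple}, and is zero at the closed profile. Hence the two profiles are balanced, and the mechanism is SIC. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The proof has five steps. Step~1 defines the mechanism, and Step~2 shows that it is feasible and yields the three alternatives of the theorem. Step~3 describes how one bid affects the selection of the triples. Steps~4 and~5 verify the incentive properties.

\step{1}{The mechanism.}

The score of agent $j$ is $s_j=b_j(L_1)$, her reported value for any one lot. Let $N=\binom n3$. Order the triples by increasing value of $\sum_{j\in T}2^j$, and let $r(T)\in\{1,\dots,N\}$ be the position of $T$. This order has two properties. Replacing a member of a triple by a non-member with a smaller index gives an earlier triple. Also, if $T$ is earlier than $T'$, then $\max T\le\max T'$.

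Set
\[
\eta=\frac{\ep}{2N+1},\qquad \mu=(N+1)\eta,\qquad p(T)=r(T)\,\eta,\qquad q(T)=\bigl(N+r(T)\bigr)\eta.
\]
For all triples $T$ and $T'$,
\begin{equation}\label{eq:tiers}
p(T)+\eta\le\mu\le q(T')\qquad\text{and}\qquad q(T')+\eta\le\ep.
\end{equation}
A triple $T$ is \emph{$p$-qualified} if all its scores exceed $p(T)$, and \emph{$q$-qualified} if all its scores exceed $q(T)$.

Let $G$ be the earliest $p$-qualified triple, if there is one. If $G$ exists, let $H$ be the earliest $q$-qualified triple that is disjoint from $G$, if there is one. We call $G$ and $H$ the \emph{committees}, and call the profile \emph{complete} if both exist. Let $m=\max H$ at a complete profile, and $m=n$ otherwise. We will see in Step~2 that all committee members have index at most $m$.

At a complete profile, compute the surcharges \eqref{eq:surcharge} in $G$ with base price $p(G)$, and in $H$ with base price $q(H)$. At an incomplete profile, set all surcharges to $0$. Every agent $j\le m$ is offered a lot at the price
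\[
\pi_j=
\begin{cases}
p(G)+\sigma_j & \text{if } j\in G,\\
q(H)+\sigma_j & \text{if } j\in H,\\
\ep & \text{otherwise.}
\end{cases}
\]
She receives a lot and pays $\pi_j$ if $s_j>\pi_j$, and gets nothing otherwise. The buyers receive $L_1,L_2,\dots$ in the order of their indices. Every agent $j>m$ has her outcome under $M$ at the full profile $b$. This defines $M^*$.

\step{2}{Feasibility and the three alternatives.}

If $G$ exists, then
\begin{equation}\label{eq:early}
j\notin G\ \text{ and }\ j<\max G\quad\Longrightarrow\quad s_j\le p(G).
\end{equation}
Otherwise, replacing $\max G$ by $j$ would give an earlier triple all of whose scores exceed $p(G)$, and this triple would be $p$-qualified. The members of $H$ have scores above $\mu>p(G)$, so by \eqref{eq:early} their indices exceed $\max G$. Thus all committee members have index at most $m$.

The same replacement argument, applied to $H$, shows that at a complete profile every agent $j\le m$ outside $G\cup H$ has $s_j\le q(H)<\ep$. Hence only the six committee members can buy lots. At an incomplete profile, at most two agents who are not in a committee have scores above $\ep$. Indeed, three such agents would form a triple that is both $p$-qualified and $q$-qualified, and would supply the first missing committee. So at most five lots are sold. Since $M$ does not use the lots, $M^*$ is feasible.

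By \eqref{eq:tiers} and Lemma~\ref{lem:triple}, all prices $\pi_j$ are at most $\ep$. An agent $j\le m$ therefore either buys a lot for at most $\ep$, or has $s_j\le\ep$ and gets nothing. An agent $j>m$ has her outcome under $M$. These are the three alternatives.

\step{3}{The effect of one bid on the committees.}

Fix an agent $i$ and the bids $b_{-i}$. The committees depend only on the scores. Let $G^*$ and $H^*$ be the committees obtained by formally setting $s_i=\infty$; either of them may fail to exist. Lowering $s_i$ can only disqualify triples, and only triples that contain $i$. Below, equality of committees includes the case in which neither exists. Exactly one of three cases occurs.

\medskip
\noindent\textbf{Case A: $i\in G^*$.} Call a bid of agent $i$ \emph{high} if $s_i>p(G^*)$, and \emph{low} otherwise.

At a high bid $G=G^*$. Also $H=H^*$, because $H$ is selected among the agents outside $G^*$.

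At a low bid, no triple that contains $i$ is qualified in either sense. Indeed, a $p$-qualified triple $T$ is also $p$-qualified at $s_i=\infty$, so $p(T)\ge p(G^*)\ge s_i$, and hence $i\notin T$. Moreover, $q(T)>s_i$ for every $T$. The committees are therefore the same at all low bids, and do not contain $i$. If $G$ exists, it is strictly later than $G^*$. Whether or not the profile is complete, it follows that $m\ge\max G^*\ge i$.

\medskip
\noindent\textbf{Case B: $i\in H^*$.} Here $G=G^*$ at every bid of agent $i$. Call a bid \emph{high} if $s_i>q(H^*)$, and \emph{low} otherwise. At a high bid $H=H^*$.

At a low bid, every $q$-qualified triple $T$ that is disjoint from $G^*$ satisfies $q(T)\ge q(H^*)\ge s_i$, and so does not contain $i$. The committees are therefore the same at all low bids, and do not contain $i$. If $H$ exists, it is strictly later than $H^*$. Hence $m\ge\max H^*\ge i$.

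\medskip
\noindent\textbf{Case C: $i$ belongs to neither $G^*$ nor $H^*$.} Then $G=G^*$ and $H=H^*$ at every bid of agent $i$, and $m$ does not depend on her bid.

\step{4}{$M^*$ is IR and IC.}

In Cases A and B, agent $i$ is offered the same price $\pi$ at all high bids. This holds because the committees are the same at these bids, and her surcharge does not depend on her own bid. The price $\pi$ is at least the cutoff between low and high bids. At a low bid we have $i\le m$, her price is $\ep>s_i$, and she gets nothing. Over all her bids, then, she buys a lot at the price $\pi$ if $s_i>\pi$, and gets nothing otherwise. All lots have the same value to her, so truthful bidding is optimal and yields a non-negative payoff.

In Case C, she either faces the fixed price $\ep$ at all her bids, or has her outcome under $M$ at all her bids. The conclusion follows because $M$ is IR and IC.

\step{5}{$M^*$ admits no spiteful deviation.}

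Consider two profiles that differ only in the bid of agent $i$.

\medskip
\noindent\emph{(i) The committees are the same at both profiles.}
If the profiles are incomplete, then $m=n$ and every rival of $i$ faces the same price at both, so her payoff is unchanged. If they are complete, then $i$ is outside at least one committee, and $(\ast)$ applies to that committee. In either case the profiles are balanced.

\medskip
By Step~3, the committees can differ only in Case A or Case B, and only when one bid is high and the other is low. Let $b^+$ be the profile with the high bid, and $b^-$ the profile with the low bid.

\medskip
\noindent\emph{(ii) Case B.}
The first committee is $G^*$ at both profiles, $i\notin G^*$, and $b^+$ is complete. If $b^-$ is also complete, then $(\ast)$ applies to $G^*$.

Suppose that $b^-$ is incomplete. Every member of $G^*$ buys at the price $p(G^*)$ at $b^-$, with a positive payoff, and faces a strictly higher price at $b^+$. She therefore strictly prefers $b^-$. At $b^+$, the committee $H^*$ has a leader other than $i$. She has a positive payoff at a price below $\ep$, whereas at $b^-$ she faces the price $\ep$. She therefore strictly prefers $b^+$. The profiles are balanced.

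\medskip
\noindent\emph{(iii) Case A, the deviation from $b^-$ to $b^+$.}
At $b^+$, some $j\in G^*\setminus\{i\}$ has a positive payoff at a price strictly below $p(G^*)+\eta$. If $b^+$ is complete, take a leader other than $i$; otherwise, take any member other than $i$.

At $b^-$ we have $j\le\max G^*\le m$, so $j$ is offered a lot. Her price is at least $p(G^*)+\eta$. If she belongs to the first committee at $b^-$, this is because that committee is strictly later than $G^*$. Otherwise it follows from \eqref{eq:tiers}. Hence $U_j(b^+)>U_j(b^-)$. The deviation helps $j$, and is not spiteful.

\medskip
\noindent\emph{(iv) Case A, the deviation from $b^+$ to $b^-$.}
If $b^+$ is incomplete, then agent $i$ buys at the price $p(G^*)$ and has a positive payoff. At $b^-$ she gets nothing, so the deviation is not costless.

Suppose that $b^+$ is complete, so that $H^*$ exists. The members of $H^*$ have the same scores at both profiles, and these scores exceed $\mu$. Thus $H^*$ is $p$-qualified at $b^-$, and a first committee $G^-$ exists at $b^-$. By Step~3, $\max G^-\ge\max G^*$.

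Assume first that some agent $h$ belongs to both $G^-$ and $H^*$. Her price at $b^-$ is strictly below $\mu$, her price at $b^+$ is at least $\mu$, and $s_h>\mu$. The deviation helps $h$, and is not spiteful.

Assume now that $G^-$ and $H^*$ are disjoint. We claim that $H^*$ is also the second committee at $b^-$. It is $q$-qualified at $b^-$ and disjoint from $G^-$. Let $T$ be any triple with these two properties. Its scores at $b^-$ exceed $\mu>p(G^-)$. By \eqref{eq:early}, applied at $b^-$, all its members have indices above $\max G^-$, and hence above $\max G^*$. So $T$ is disjoint from $G^*$. In particular $i\notin T$, and $T$ is $q$-qualified at $b^+$ as well. By the choice of the second committee at $b^+$, the triple $T$ is not earlier than $H^*$. This proves the claim. Both profiles are therefore complete, with the same second committee $H^*$, and $i\notin H^*$. By $(\ast)$ they are balanced.

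\medskip
These cases cover all deviations. Together with Step~4, they show that $M^*$ is SIC. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $M$ be IR, SIC, and $(\alpha,\beta)$-efficient, with thresholds as in Lemma~\ref{lem:threshold}. An agent whose value is $0$ has payoff $0$ whenever she bids truthfully.

\step{1}{$\alpha^2\le1-1/K$.}

Fix $x>0$. Let $b$ be the profile in which agents $1,\dots,K+1$ have value $x$ and all others have value $0$. Some agent $i\le K+1$ is not served at $b$. Let $b^0=(0,b_{-i})$. The deviation of agent $i$ from $b^0$ to $b$ is costless, and does not affect the payoffs of the agents whose value is $0$. By SIC it cannot harm all the remaining $K$ agents. Hence there is $j\le K+1$, $j\ne i$, with $U_j(b)\ge U_j(b^0)$. Let
\[
z=\min\{x,t_j(b_{-j})\}.
\]
By Lemma~\ref{lem:threshold}, $t_j(b^0_{-j})\ge z$.

Suppose that $z<x$, and let $y\in(z,x)$. At $(y,b_{-j})$ agent $j$ is served, so welfare is at most $(K-1)x+y$, whereas the optimum is $Kx$. Letting $y$ decrease to $z$ gives
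\begin{equation}\label{eq:first}
(K-1)x+z\ge\alpha Kx-\beta.
\end{equation}
This inequality also holds when $z=x$, since $\alpha\le1$.

Suppose that $z>0$, and let $y\in(0,z)$. At $(y,b^0_{-j})$ agent $j$ is not served, so welfare is at most $(K-1)x$, whereas the optimum is $(K-1)x+y$. Letting $y$ increase to $z$ gives
\begin{equation}\label{eq:second}
(K-1)x\ge\alpha\bigl((K-1)x+z\bigr)-\beta.
\end{equation}
This inequality also holds when $z=0$.

Substituting \eqref{eq:first} into \eqref{eq:second} yields $(K-1)x\ge\alpha^2Kx-(1+\alpha)\beta$. Divide by $Kx$ and let $x\to\infty$.

\step{2}{$\beta>0$.}

Suppose that $\beta=0$. We prove that $U_j(b)=b_j$ for all $j$ and $b$, by induction on the number $r$ of positive values in $b$. For $r=K+1$ this means that $K+1$ agents are served, which is impossible.

The case $r=0$ is trivial. If only one agent has a positive value, then the welfare guarantee requires that she be served, however small her value is. Her threshold is therefore $0$, which settles $r=1$.

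Let $r\ge2$. At a profile with $r-1$ positive values, every agent has her largest possible payoff by the induction hypothesis. A deviation from such a profile can help no one. By SIC, if it is costless, then it also harms no one.

Suppose that $b$ has $r$ positive values and that $U_i(b)<b_i$. Then $b_i>0$ and $t_i(b_{-i})>0$. Choose $0<y<t_i(b_{-i})$ and let $c=(y,b_{-i})$, so that $U_i(c)=0$. Choose $j\ne i$ with $c_j>0$. The deviation of agent $i$ from $(0,b_{-i})$ to $c$ is costless, so it does not harm $j$. Thus $U_j(c)=c_j$, that is, $j$ is served at $c$ for free. But then the deviation of agent $j$ from $(0,c_{-j})$ to $c$ is costless as well, so it does not harm $i$. Thus $U_i(c)=y>0$, a contradiction. \qed

\section{Proof of Theorem~\ref{thm:harm}}\label{app:harm}

Suppose, to the contrary, that for some $\lambda>0$ every costless deviation satisfies $\mathrm{harm}\le\lambda(1+\mathrm{benefit})$. Let $\rho=1+\lambda$. All profiles in this proof belong to $[1,\infty)^n$. We will show that the thresholds at these profiles are bounded by a constant. At a profile where all values exceed that constant, all $n>K$ agents are served, which is impossible.

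\step{1}{Three basic inequalities.}

Define the \emph{shortfall} of agent $j$ by
\[
d_j(b)=b_j-U_j(b)=\min\{b_j,t_j(b_{-j})\}\ge0,
\]
and let $D(b)=1+\sum_j d_j(b)$ and $D_{-i}(b)=D(b)-d_i(b)$.

Consider a costless deviation of agent $i$ from $b$ to $b'$. A rival can gain at most her shortfall, so $1+\mathrm{benefit}\le D_{-i}(b)$. The total shortfall of the rivals increases by at most the harm. Therefore
\begin{equation}\label{eq:rivals}
D_{-i}(b')\le\rho\,D_{-i}(b).
\end{equation}
If $b_i$ and $b_i'$ both exceed $t_i(b_{-i})$, then the deviation is costless and $d_i$ does not change. In that case
\begin{equation}\label{eq:winner}
D(b')\le\rho\,D(b).
\end{equation}

Finally, for every $z\ge1$,
\begin{equation}\label{eq:box}
b_{-i}\in[1,z]^{n-1}\quad\Longrightarrow\quad t_i(b_{-i})\le\frac{nz+\beta}{\alpha}.
\end{equation}
Otherwise, agent $i$ is not served at the value $(nz+\beta)/\alpha\ge1$. Welfare is then at most $(n-1)z$, whereas the guarantee requires at least $nz$. In particular, all thresholds are finite.

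\step{2}{The induction.}

We prove that for each $r=0,\dots,n-1$ there is a constant $C_r\ge1$ such that $t_i(b_{-i})\le C_r$ for every $i$ and every $b_{-i}$ with at most $r$ entries above $1$. The case $r=0$ follows from \eqref{eq:box}, and the case $r=n-1$ is the bound we need.

Assume that $C_r$ exists, and let $C=\rho(1+nC_r)$. Fix $i$ and a vector $b_{-i}$ with at most $r+1$ entries above $1$. At the profile $(1,b_{-i})$, every $j\ne i$ has shortfall at most $C_r$, because either $b_j=1$ or at most $r$ of the other values exceed $1$. If $1\le y<t_i(b_{-i})$, then agent $i$ is served at neither $1$ nor $y$, so her deviation from $1$ to $y$ is costless. By \eqref{eq:rivals},
\begin{equation}\label{eq:loser}
1\le y<t_i(b_{-i})\quad\Longrightarrow\quad D_{-i}(y,b_{-i})\le C.
\end{equation}

\step{3}{Lowering one large value.}

Suppose that $b_j>C+1$ for some $j\ne i$, and let $c_{-i}$ be obtained from $b_{-i}$ by lowering $b_j$ to $C+1$. We claim that
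\begin{equation}\label{eq:recursion}
t_i(b_{-i})\le\rho^3\bigl(C+1+t_i(c_{-i})\bigr).
\end{equation}
Let $y_0=1+t_i(c_{-i})$. If $t_i(b_{-i})\le y_0$, there is nothing to prove. Otherwise, take any $y$ with $y_0<y<t_i(b_{-i})$, and consider the path
\[
(y_0,b_{-i})\ \longrightarrow\ (y_0,c_{-i})\ \longrightarrow\ (y,c_{-i})\ \longrightarrow\ (y,b_{-i}).
\]
By \eqref{eq:loser}, agent $j$'s shortfall at the first and last profiles is at most $C<b_j$. Her threshold at each of these profiles is therefore at most $C$. So in the first and third moves, both of her bids exceed her threshold. In the second move, both bids of agent $i$ exceed her threshold $t_i(c_{-i})$. Applying \eqref{eq:winner} three times, and then \eqref{eq:loser}, we obtain
\[
y=d_i(y,b_{-i})\le D(y,b_{-i})\le\rho^3D(y_0,b_{-i})\le\rho^3(C+y_0).
\]
Letting $y$ increase to $t_i(b_{-i})$ proves \eqref{eq:recursion}.

\step{4}{The end of the proof.}

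The vector $c_{-i}$ again has at most $r+1$ entries above $1$, so Step~3 can be repeated. After at most $n-1$ applications, all entries lie in $[1,C+1]$, where \eqref{eq:box} bounds the threshold by $(n(C+1)+\beta)/\alpha$. Iterating \eqref{eq:recursion} gives a bound on $t_i(b_{-i})$ that depends only on $n$, $\rho$, $C$, $\alpha$, and $\beta$. This provides $C_{r+1}$ and completes the induction. \qed

\section{Proof of Proposition~\ref{prop:two}}\label{app:two}

\step{1}{The mechanism.}

Call agents $4,\dots,n$ the \emph{bidders}; there are at least $K\ge2$ of them. Write $q=q(b)$. Every profile is of exactly one of three types.
\begin{itemize}
\item \emph{Closed:} $b_j=0$ for some $j\ge2$. Each of agents $4$ and $5$ receives a free unit if her bid is positive.
\item \emph{Sale:} the profile is not closed, $b_1>\ep/(1+q)$, and some bidder bids above $q$. Agent $1$ receives a unit and pays $\ep/(1+q)$. Every bidder who bids above $q$ receives a unit and pays $q$.
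\item \emph{Fallback:} all other profiles. Agents $2$ and $3$ receive free units.
\end{itemize}
All other agents get nothing. At most $K-1$ bidders bid above $q$, so the mechanism is feasible. It has the property stated in the proposition, because $\ep/(1+q)\le\ep$.

\step{2}{The mechanism is IR and IC.}

Given the other bids, agent $1$ either is never served or faces the fixed price $\ep/(1+q)$. Each of agents $2$ and $3$ either is never served or receives a free unit at every positive bid. The same is true of a bidder when some other agent $j\ge2$ bids zero.

In the remaining case, let $i$ be a bidder, and let $t>0$ be the $(K-1)$-th highest bid of the other bidders. Then $b_i>q$ if and only if $b_i>t$, and in that case $q=t$. Thus agent $i$ faces the fixed price $t$ if $b_1>\ep/(1+t)$, and is never served otherwise.

\step{3}{Any two profiles that differ in one bid are balanced.}

Let $i$ be the agent whose bid differs. If both profiles are closed, or both are fallbacks, or both are sales with the same $q$, then her rivals' payoffs are the same at both. Three cases remain.

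\emph{Two sales with prices $q<q'$.} Here $i$ is a bidder, and agent $1$ strictly prefers $q'$. At the profile with price $q'$, at least $K\ge2$ bidders bid $q'$ or more. One of them is not $i$, and she strictly prefers $q$.

\emph{A sale and a fallback.} One of agents $2$ and $3$ is not $i$, and she strictly prefers the fallback. At the sale, agent $1$ and at least one bidder have positive payoffs. One of these two is not $i$, and she strictly prefers the sale.

\emph{A closed profile and one that is not closed.} Here $i\ge2$, and all other agents $j\ge2$ have positive values. One of agents $4$ and $5$ is not $i$. She receives a free unit at the closed profile, while at the other profile she gets nothing or pays $q>0$. So she strictly prefers the closed profile. If the other profile is a sale, then agent $1$ strictly prefers it. If it is a fallback, then an agent in $\{2,3\}\setminus\{i\}$ strictly prefers it.

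Hence the mechanism is SIC. \qed

\end{document}
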